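# The Cost of Sampling from Generalized Energy Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized energy based model (GEBM) reweights a base distribution by a learned Lipschitz energy. We determine how many evaluations of the energy are needed to draw one sample. The answer is given by a single number, the *overlap* $\omega$ of the base: the largest probability mass that one fixed distribution can share with every GEBM built on that base. For every base on every metric space, any adaptive sampler needs of order $1/\omega$ evaluations. For every log-concave base on $\mathbb R^q$ and every norm, a Metropolis chain matches this bound up to a polynomial in the dimension and the diameter. No symmetry is required, and the same characterization holds for the log-partition function. Without log-concavity the matching upper bound can fail, but the overlap at a slightly lower temperature still bounds the cost polynomially. For Gaussian latent noise we compute the overlap in closed form, up to polynomial factors, for every dimension $q\ge2$ and Lipschitz constant $L\ge1$. The resulting exponent passes from $q\log(L^2/q)$ in low dimension to the known high-dimensional value $L^2/8$.

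## 1 Introduction

Generalized energy based models (Arbel et al., 2021) keep both networks of an adversarial pair. The generator $G$ and its latent noise $\eta$ define a base distribution, and the critic $E$ acts as an energy which redistributes its mass. This moves part of the work from training to sampling, since one must now draw a latent from the posterior $\nu\propto\exp(-E\circ G)\,\eta$. Regularization makes $E\circ G$ Lipschitz, but nothing makes it convex. The same problem arises when a generator is steered by a reward, and in Bayesian inference with a Lipschitz log-likelihood.

Arbel et al. (2021, Proposition 6) prove that Langevin dynamics converges to $\nu$ at a rate exponentially small in the latent dimension $q$, and argue that a small latent space makes GEBMs easier to sample. This concerns one dynamics and does not identify the cost of the problem itself. Recently, Vence-Nogueira (2026) showed that for Gaussian noise and an $L$-Lipschitz latent energy, the worst cost over all dimensions is $\Theta(Le^{L^2/8})$ evaluations. That result leaves open how the cost depends on the base, which is the component that distinguishes a GEBM. It does not describe other priors or other norms, and it does not see the latent dimension. Yet the image models of Arbel et al. have $q=100$ and, after cooling, Lipschitz constants in the hundreds, so that $q\ll L^2$.

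In this paper we give an answer for all log-concave bases at once. Let $\omega$ be the largest number such that some fixed distribution is within total variation $1-\omega$ of every GEBM on the base. For a log-concave base in dimension $q$, with diameter $D$ in the norm for which the energies are $1$-Lipschitz, the optimal number $N$ of evaluations at constant accuracy satisfies
$$
\frac{c}{\omega}-1\;\le\; N\;\le\; \frac{C\,q^2D^3\log^2(2D)}{\omega}.
$$
In the regimes of interest $1/\omega$ is exponentially large, so this determines the exponent exactly. An optimization over adaptive algorithms is thereby replaced by a static question about the radius of a set of measures. We solve that question for the Gaussian, and so obtain the precise benefit of a low-dimensional latent space.

Both bounds come from duality. For the lower bound, the minimax theorem gives a least favorable random GEBM. Its pointwise quantiles are again log-Lipschitz, and they form a background behind which the GEBM can be hidden. For the upper bound, we fix a set and consider the energy that puts the most mass on it. This energy is a Kantorovich potential, and its transport rays provide an escape route from the set for *every* Lipschitz energy. A bottleneck for the sampler would therefore produce a GEBM of small overlap.

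Section 2 defines the model and the overlap. Section 3 gives the lower bound, and Section 4 gives the samplers. Related work is discussed in Section 5, and Gaussian latent noise is treated in Section 6. Proofs are in the appendices.

## 2 Generalized Energy-Based Models and Their Overlap

A **base** is a Borel probability measure $\mu$ on a complete separable metric space $(\mathcal X,d)$. Its support $K$ is compact unless stated otherwise, and $D=\max(1,\operatorname{diam}K)$. An **energy** is a $1$-Lipschitz function $E:\mathcal X\to\mathbb R$. A Lipschitz constant or inverse temperature $L$ is absorbed by replacing $d$ with $Ld$. The associated **GEBM** is
$$
\nu_E(\mathrm dx)=\exp(-E(x)-A_E)\,\mu(\mathrm dx),\qquad A_E=\log\int e^{-E}\,\mathrm d\mu .
$$
Lipschitz functions extend from $K$ to $\mathcal X$, so the densities of these models form the set
$$
\mathcal H=\Big\{h:K\to(0,\infty)\;:\;h(x)\le e^{d(x,y)}h(y)\ \ \forall x,y\in K,\ \ \int h\,\mathrm d\mu=1\Big\}.
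$$
This set is convex, and it is compact in $C(K)$ by the Arzelà–Ascoli theorem. We also write $\nu_h=h\mu$.

The setting has two readings. In data space, $\mu$ is the law of the generator's output. In latent space, $\mu=\eta$ and the energy is $E\circ G$, and a sample is mapped through $G$ at the end.

A **sampler** knows $\mathcal X$, $d$ and $\mu$. It evaluates $E$ at points of $\mathcal X$ chosen adaptively and at random, and then outputs a point. Only evaluations of $E$ are counted. We write $N_\varepsilon(\mu,d)$ for the smallest budget with which some sampler is within total variation $\varepsilon$ of $\nu_E$ for every energy $E$. Throughout, $c$ and $C$ denote positive universal constants.

**Definition 1 (Overlap).** The overlap of the base is
$$
\omega(\mu,d)=\sup_m\,\inf_E\,\big(1-\mathrm{TV}(m,\nu_E)\big)=\sup_p\,\inf_{h\in\mathcal H}\int\min(p,h)\,\mathrm d\mu,
$$
where $m$ ranges over probability measures and $p$ over probability densities with respect to $\mu$.

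The two expressions agree because a singular part of $m$ contributes nothing. We call $m$ a **reference**. It need not be the base, and it need not dominate any GEBM, as a proposal for rejection sampling must.

## 3 A Lower Bound for Every Base

**Theorem 1.** *For every base and every $\varepsilon\in(0,1)$,*
$$
N_\varepsilon(\mu,d)+1\;\ge\;\frac{(1-\varepsilon)^2}{30\,\omega(\mu,d)} .
$$
*Estimating $A_E$ to within $1$ with probability $3/4$ requires at least $1/(300\,\omega)$ evaluations. Both bounds remain true if a query at $x$ reveals $E$ on the whole unit ball around $x$.*

The proof is in Appendix A. By the last sentence, the bounds also cover samplers that use derivatives of any order. The statement about $A_E$ bears on training as well, since $A_E$ is the intractable term in the generalized likelihood of Arbel et al. (2021).

## 4 Sampling from GEBMs

### 4.1 Log-concave bases

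Here $\mathcal X=\mathbb R^q$ and $d(x,y)=\|x-y\|$ for an arbitrary norm with unit ball $B$. The base is $\mu=e^{-V}\mathrm dx$ on a convex body $K$, with $V$ convex. The target $\nu_E$ is in general not log-concave.

**Theorem 2.** *For every such base and every $\varepsilon\in(0,1/2]$,*
$$
N_\varepsilon(\mu,d)\;\le\;\frac{C\,q^2D^3\log^2(2D/\varepsilon)}{\omega(\mu,d)} .
$$
*The same budget with $\varepsilon=1/2$ suffices to estimate $A_E$ to within $1$ with probability $3/4$.*

**The sampler.** Fix a reference $m=p\mu$ satisfying
$$
\int\min(p,h)\,\mathrm d\mu\ge\omega_0\qquad\text{for all }h\in\mathcal H. \tag{1}
$$
We may take $\omega_0=\omega/2$. Given a guess $A$ for $A_E$, we target the mixture of reference and GEBM whose unnormalized density with respect to $\mu$ is
$$
\rho_A=p+e^{-E-A}.
$$
Local proposals use the following kernel $R(x,\cdot)$: draw $Y$ uniformly from $x+B$, then draw from $\mu$ conditioned on $Y+B$. This kernel is $\mu$-reversible, moves a distance at most $2$, and needs no evaluation of $E$. From a state $x$, one step of the chain $P_A$ does the following.

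- With probability $1/2$, it stays at $x$.
- With probability $1/4$, it proposes $x'\sim R(x,\cdot)$ and accepts with probability $\min\{1,\rho_A(x')/\rho_A(x)\}$.
- With probability $1/4$, it proposes $x'\sim m$ and accepts with probability $\min\{1,\rho_A(x')p(x)/(\rho_A(x)p(x'))\}$.

> **Algorithm 1: Sampling a GEBM**
>
> 1. Pick $x_0\in K$. Set $A_j=-E(x_0)+D-j\log2$ for $0\le j\le J:=\lceil 2D/\log 2\rceil+1$.
> 2. For $j=0,\dots,J$, repeat the following $\ell$ times. Run $P_{A_j}$ for $T$ steps from a fresh draw of $m$, reaching $x$. With probability $e^{-E(x)-A_j}/\rho_{A_j}(x)$, output $x$ and stop.
> 3. If nothing was output, return $x_0$.

**Why the chain mixes.** Write $z_t(x,y)=(1-t)x+ty$. The next proposition is the main step. It says that if no GEBM can concentrate on a set, then every GEBM can leave that set along straight lines with little congestion.

**Proposition 3.** *Let $S\subset K$ be a Borel set with $\kappa:=\min_{h\in\mathcal H}\nu_h(K\setminus S)>0$. For every $h\in\mathcal H$ there is a measure $\Lambda$ on $S\times(K\setminus S)$ with first marginal $\nu_h|_S$ such that*
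$$
(z_t)_\#\Lambda\le\kappa^{-1}\nu_h\qquad\text{for all }t\in[0,1].
$$

By (1), every set of small reference measure has $\kappa$ at least of order $\omega_0$. This leads to a functional inequality for the Dirichlet form
$$
\mathcal E_h(\varphi)=\tfrac12\iint(\varphi(x)-\varphi(x'))^2\min\{h(x),h(x')\}\,\mu(\mathrm dx)R(x,\mathrm dx').
$$

**Proposition 4.** *Assume (1) and let $n=\lceil qD\rceil$. For all $h\in\mathcal H$ and all bounded Borel functions $\varphi$,*
$$
\int\varphi^2\,\mathrm d\nu_h\le\frac4{\omega_0}\int\varphi^2\,\mathrm dm+\frac{64e^2n^2}{\omega_0}\,\mathcal E_h(\varphi).
$$

The local moves control the second term, and the proposals from $m$ control the first. The dependence on $1/\omega_0$ is linear, whereas a conductance argument would square it and double the exponent.

**Unbounded latent noise.** The definitions of Section 2 apply verbatim to the strongly log-concave priors considered by Arbel et al. (2021). Let $|\cdot|$ be the Euclidean norm.

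**Corollary 5.** *Let $\eta=e^{-V}\mathrm dz$ be a probability measure on $\mathbb R^q$ with $V(z)-|z|^2/2$ convex. Let $L\ge1$ and $\omega=\omega(\eta,L|\cdot|)$. For $\varepsilon\in(0,1/2]$,*
$$
\frac1{320\,\omega}-1\le N_\varepsilon(\eta,L|\cdot|)\le\frac{\operatorname{poly}(q,L,\log(1/\varepsilon))}{\omega},
$$
*where the polynomial is universal.*

The results of this subsection are proved in Appendix B.

### 4.2 General bases

The output law of a fixed nonlinear generator is usually not log-concave, and Theorem 2 does not extend to arbitrary bases.

**Proposition 6.** *For every $q$ there is a base on $(\mathbb R^q,\|\cdot\|_\infty)$ with $D\le2q$, $\omega\ge\frac12 2^{-q/2}$ and $N_{1/6}+1\ge 2^q/6$.*

The overlap nevertheless controls the cost for every base, provided it is measured at a slightly lower temperature.

**Theorem 7.** *Let $\mu$ be any base, $a\in(0,1]$ and $\varepsilon\in(0,1/2]$. There is a proposal, not depending on $E$, from which importance resampling has error at most $\varepsilon$ for every energy, using*
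$$
\left\lceil\frac4\varepsilon\left(\frac{20}{\varepsilon\,\omega(\mu,(1+2a)d)}\right)^{1+1/a}\right\rceil
$$
*evaluations.*

Both results are proved in Appendix C. Theorems 1 and 7 together limit what MCMC can gain in the worst case. Suppose that some adaptive sampler reaches error $1/2$ for all $3$-Lipschitz energies with $N$ evaluations. Then, on the same base, a non-adaptive sampler reaches error $\varepsilon$ for all $1$-Lipschitz energies with $C\varepsilon^{-3}(N+1)^2$ evaluations.

## 5 Related Work

**Lipschitz tilts of a Gaussian.** The closest work is Vence-Nogueira (2026). It obtains exact samples at a dimension-free cost that is optimal up to constants when the dimension is unrestricted, and in that regime it is sharper than our bounds. Its algorithm runs a chain on a mixture of the Gaussian and its tilt, tunes an offset, and draws a component label. Its analysis uses a transport bound. Algorithm 1 follows the same template. Such defensive mixtures go back to Hesterberg (1995), and Poincaré inequalities for mixtures were studied by Chafaï and Malrieu (2010).

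Our argument differs in three respects. The reference is a minimax center instead of the base, which can be an exponentially worse choice. The transport is selected by an extremal energy instead of a Gaussian computation. The hard instances come from duality instead of rotational symmetry.

**Non-log-concave sampling.** Holzmüller and Bach (2025) give minimax rates on the cube, up to constants that depend on the dimension. He and Zhang (2025) determine the cost under smoothness and moment assumptions, up to a constant factor in the exponent. Their lower bound hides a bump in a plateau, and our quantile background plays the role of that plateau. Chak (2024) flattens a target and corrects by importance sampling. Brigati and Pedrotti (2024) give dimension-free functional inequalities for log-Lipschitz perturbations of strongly log-concave measures, with constants exponential in $L^2$. For sampling from a given proposal, see Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023). Rejection and Langevin samplers driven by a discriminator were proposed by Azadi et al. (2019) and Che et al. (2020).

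**Tools.** Using the rays of a Kantorovich potential to prove functional inequalities is the idea behind needle decompositions (Klartag, 2017). We combine it with the interpolation inequality of McCann (1997). The kernel $R$ is a version of the proximal sampler (Lee et al., 2021), and comparing the proposals from nearby points is a standard device (Lovász and Simonovits, 1993).

## 6 Gaussian Latent Noise

Let $\gamma_q$ be the standard Gaussian on $\mathbb R^q$, with $q\ge2$, and let $L\ge1$. Define $y>1$ and $N_\star$ by
$$
y-1+\log y=\frac{L^2}{2(q-1)},\qquad N_\star=\left(\frac{y\,(y-1+\log y)}{y-1+y\log y}\right)^{q-1}. \tag{2}
$$

**Theorem 8.** *The overlap of the Gaussian satisfies*
$$
\frac{c}{qL(\sqrt q+L)^3\,N_\star}\le\omega(\gamma_q,L|\cdot|)\le\frac{9\sqrt q}{N_\star}.
$$
*Hence, for $\varepsilon\le1/2$, the cost $N_\varepsilon(\gamma_q,L|\cdot|)+1$ equals $N_\star$ up to factors polynomial in $q$, $L$ and $\log(1/\varepsilon)$.*

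The proof is in Appendix D. The reference used there is explicit, with a uniform direction and a uniform radius.

**The role of the latent dimension.** With $k=q-1$, expanding (2) gives
$$
\log N_\star=\frac{L^2}8-(1+o(1))\frac{L^4}{128\,k}\quad(k\gg L^2),\qquad
\log N_\star=k\Big(\log\frac{L^2}{2k}-\log\log\frac{L^2}{k}+o(1)\Big)\quad(k\ll L^2).
$$
A small latent space therefore changes the leading exponent exactly when $q=O(L^2)$. Table 1 shows the size of the effect.

| $L$ | 10 | 20 | 50 | 100 |
|---|---|---|---|---|
| $\log N_\star$ for $q=100$ | 11.8 | 40.0 | 132.0 | 232.1 |
| Dimension-free exponent $L^2/8$ | 12.5 | 50 | 312.5 | 1250 |

*Table 1: The exponent (2) at the latent dimension used by Arbel et al. (2021).*

Langevin dynamics on the posterior does not obtain this benefit in the worst case. The latent energy $-L|z_1|$ creates a barrier of height $L^2/2$ in every dimension. In contrast, $N_\star\le y^{q-1}$ is polynomial in $L$ for fixed $q$.

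**Scope.** All results are worst-case over Lipschitz energies, and they do not exploit additional smoothness. For a general base we prove that a good reference exists, but give no efficient way to compute it. The polynomial factors have not been optimized.

## A Proof of the Lower Bound

**A least favorable prior.** Let $\Pi$ range over probability measures on $\mathcal H$, a weakly compact convex set. The function $(p,\Pi)\mapsto\mathbb E_{h\sim\Pi}\int\min(p,h)\,\mathrm d\mu$ is concave and $L^1$-continuous in $p$, and affine and continuous in $\Pi$. By the minimax theorem (Sion, 1958), there is a $\Pi$ such that
$$
\mathbb E_{h\sim\Pi}\int\min(p,h)\,\mathrm d\mu\le\omega\qquad\text{for every density }p. \tag{3}
$$
Extend each $h$ to $\mathcal X$ by $h(x)=\max_{y\in K}h(y)e^{-d(x,y)}$. Then $\log h$ is $1$-Lipschitz on $\mathcal X$.

**The background.** For $\lambda\in(\omega,1)$, let $u(x)=\inf\{t:\Pi(h(x)>t)\le\lambda\}$. This function is positive and finite, and
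$$
\Pi(h(x)>u(x))\le\lambda\le\Pi(h(x)\ge u(x)).
$$
Quantiles preserve the inequalities $h(x)\le e^{d(x,y)}h(y)$, so $\log u$ is $1$-Lipschitz. Put $Z=\int u\,\mathrm d\mu$. Taking $p=u/Z$ in (3) gives
$$
\omega\ge\min(1,1/Z)\,\mathbb E\int\min(u,h)\,\mathrm d\mu\ge\lambda\min(Z,1).
$$
Since $\lambda>\omega$, it follows that $Z\le\omega/\lambda$.

**Hiding the model.** Consider the energies
$$
E_0=-\log(e^2u),\qquad E_h=-\log\max(e^2u,h),
$$
and let $S_h=\{h>u\}$. If $x\notin S_h$ and $d(x,x')\le1$, then $h(x')\le eu(x)\le e^2u(x')$. Thus $E_h=E_0$ on the unit ball around $x$.

Run a sampler with budget $N$ on $E_0$, and draw $h\sim\Pi$ independently. With probability at least $1-(N+1)\lambda$, neither the queries nor the output lie in $S_h$. On that event the run on $E_h$ with the same randomness is identical. So for some $h$, the output on $E_h$ lies in $S_h$ with probability at most $(N+1)\lambda$.

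On the other hand $A_{E_h}\ge0$, so $\nu_{E_h}(S_h^c)\le e^2Z\le e^2\omega/\lambda$. Therefore
$$
1-\varepsilon\le(N+1)\lambda+e^2\omega/\lambda .
$$
The choice $\lambda=e\sqrt{\omega/(N+1)}$ gives $1-\varepsilon\le2e\sqrt{(N+1)\omega}$. If this $\lambda$ is not in $(\omega,1)$, the right side exceeds $1$ and the inequality holds trivially. Since $4e^2<30$, the first claim follows.

For the log-partition function take $\lambda=e^5\omega$. If $\lambda\ge1$, the claim only says that one evaluation is needed, which is clear. Otherwise $A_{E_0}\le-3$ and $A_{E_h}\ge0$. An estimator with success probability $3/4$ must then give different answers on $E_0$ and $E_h$ with probability at least $1/2$. Hence $N\lambda\ge1/2$, and $2e^5<300$ gives the claim. $\square$

## B Log-Concave Bases

### B.1 Transport along an extremal energy

We use the following classical interpolation inequality (Gangbo and McCann, 1996; McCann, 1997; Cordero-Erausquin, 2004).

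**Lemma 9.** *Let $\chi:\mathbb R^q\to\mathbb R$ be smooth and strongly convex. Let $p_0,p_1$ be compactly supported Lebesgue probability densities, and let $\pi$ be their optimal coupling for the cost $\chi(x-y)$. For $t\in(0,1)$, the measure $(z_t)_\#\pi$ has a density $p_t$, and $p_t(z_t(x,y))\le p_0(x)^{1-t}p_1(y)^t$ for $\pi$-almost every $(x,y)$.*

We recall the reason. The coupling is induced by a map $\mathsf T$ with $\nabla\chi(x-\mathsf Tx)=\nabla\psi(x)$, where $\psi$ is semiconcave and $\nabla^2\psi(x)\preceq\nabla^2\chi(x-\mathsf Tx)$ almost everywhere. So $D\mathsf T=(\nabla^2\chi)^{-1}(\nabla^2\chi-\nabla^2\psi)$ has nonnegative eigenvalues, and $\det((1-t)I+tD\mathsf T)\ge(\det D\mathsf T)^t$. The maps $\mathsf T$ and $(1-t)\mathrm{id}+t\mathsf T$ are injective on a set of full measure. The change of variables formula (Ambrosio et al., 2008, Lemma 5.5.3) then gives the inequality.

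**Proof of Proposition 3.** If $\mu(S)=0$, take $\Lambda=0$. Otherwise $0<\kappa<1$.

*Step 1: the extremal energy is a Kantorovich potential.* Let $h_\star=e^g\in\mathcal H$ attain $\kappa$, write $\nu_\star=h_\star\mu$, and set
$$
\xi_0=\frac{\nu_\star|_S}{1-\kappa},\qquad\xi_1=\frac{\nu_\star|_{K\setminus S}}{\kappa}.
$$
For any $1$-Lipschitz $f$ and $s\in[0,1]$, the function $g_s=(1-s)g+sf$ is $1$-Lipschitz. Hence the ratio $\int_{K\setminus S}e^{g_s}\mathrm d\mu\big/\int_Se^{g_s}\mathrm d\mu$ is smallest at $s=0$. Differentiating its logarithm there gives
$$
\int f\,\mathrm d(\xi_0-\xi_1)\le\int g\,\mathrm d(\xi_0-\xi_1).
$$
By Kantorovich–Rubinstein duality, $\int g\,\mathrm d(\xi_0-\xi_1)=W_1(\xi_0,\xi_1)$. Every $W_1$-optimal coupling is therefore concentrated on the zero set of
$$
\delta(x,y)=\|x-y\|-g(x)+g(y)\ge0 .
$$

*Step 2: an optimal coupling with bounded interpolants.* Let $M=\max\{1/\kappa,1/(1-\kappa)\}$, so that $\xi_0,\xi_1\le M\nu_\star$. Choose smooth strongly convex functions $\chi_j$ converging to $\|\cdot\|$ uniformly on $K-K$, for instance by mollifying the norm and adding $|\cdot|^2/j$. Let $\pi_j$ be the optimal coupling of $\xi_0,\xi_1$ for $\chi_j$.

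Since $g(z_t)\ge g(x)-t\|x-y\|$, we have $(1-t)g(x)+tg(y)\le g(z_t)+\delta(x,y)$. Lemma 9 and the convexity of $V$ then give, $\pi_j$-almost everywhere,
$$
p_t(z_t)\le M\exp\big(g(z_t)-V(z_t)+\delta(x,y)\big).
$$
Consequently, for every continuous $F\ge0$,
$$
\int F(z_t)\,e^{-\delta}\,\mathrm d\pi_j\le M\int F\,\mathrm d\nu_\star .
$$
A subsequence of $(\pi_j)$ converges weakly to a coupling $\pi$. This coupling is $W_1$-optimal because the costs converge uniformly, so $\delta=0$ holds $\pi$-almost everywhere. Passing to the limit yields $(z_t)_\#\pi\le M\nu_\star$ for $t\in(0,1)$. The same bound holds at $t=0$ and $t=1$ by the choice of $M$.

*Step 3: the same routes serve every energy.* Given $h\in\mathcal H$, let $r=h/h_\star$ and
$$
\Lambda(\mathrm dx,\mathrm dy)=(1-\kappa)\,r(x)\,\pi(\mathrm dx,\mathrm dy).
$$
Its first marginal is $\nu_h|_S$. When $\delta(x,y)=0$, the function $g$ decreases at the maximal rate along the segment, so $g(z_t)=g(x)-t\|x-y\|$. Meanwhile $\log h(z_t)\ge\log h(x)-t\|x-y\|$. Thus $r(x)\le r(z_t)$, and
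$$
(z_t)_\#\Lambda\le(1-\kappa)M\,r\,\nu_\star\le\kappa^{-1}\nu_h.\qquad\square
$$

### B.2 The functional inequality

**Proof of Proposition 4.** For a bounded Borel function $\phi$, put $\Delta(x)=\int(\phi(x)-\phi(x'))^2R(x,\mathrm dx')$. Since $R$ moves a distance at most $2$,
$$
\int\Delta\,\mathrm d\nu_h\le2e^2\mathcal E_h(\phi). \tag{4}
$$
Let $x,\tilde x\in K$ with $\|x-\tilde x\|\le1/q$. The set $(x+B)\cap(\tilde x+B)$ contains a translate of $(1-\frac1{2q})B$, which has at least half the volume of $B$. So $R(x,\cdot)$ and $R(\tilde x,\cdot)$ share mass at least $1/2$. Integrate the inequality
$$
(\phi(x)-\phi(\tilde x))^2\le2(\phi(x)-\phi(x'))^2+2(\phi(\tilde x)-\phi(x'))^2
$$
over $x'$ against their common part. This gives
$$
(\phi(x)-\phi(\tilde x))^2\le4\big(\Delta(x)+\Delta(\tilde x)\big). \tag{5}
$$

Now set $\tau^2=(2/\omega_0)\int\varphi^2\mathrm dm$, $S=\{|\varphi|>\tau\}$ and $\phi=(|\varphi|-\tau)_+$. By Markov's inequality, $m(S)\le\omega_0/2$. For every $h'\in\mathcal H$, (1) gives $\omega_0\le m(S)+\nu_{h'}(K\setminus S)$. Hence Proposition 3 applies with $\kappa\ge\omega_0/2$.

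The function $\phi$ vanishes outside $S$. Cut each segment into $n$ pieces, each of length at most $1/q$. Cauchy–Schwarz, (5), Proposition 3 and (4) give
$$
\int\phi^2\mathrm d\nu_h=\int(\phi(x)-\phi(y))^2\mathrm d\Lambda\le4n\sum_{i=0}^{n-1}\int\big(\Delta(z_{i/n})+\Delta(z_{(i+1)/n})\big)\mathrm d\Lambda\le\frac{16e^2n^2}{\kappa}\,\mathcal E_h(\phi).
$$
We conclude using $\varphi^2\le2\tau^2+2\phi^2$ and $\mathcal E_h(\phi)\le\mathcal E_h(\varphi)$. $\square$

### B.3 Analysis of Algorithm 1

**Proof of Theorem 2.** Let $h$ be the density of $\nu_E$, and let $b=e^{A_E-A}$, so that $\rho_A=p+bh$. The chain $P_A$ is lazy and reversible for $\pi_A=(m+b\nu_h)/(1+b)$.

*Spectral gap.* We have
$$
\min\{\rho_A(x),\rho_A(x')\}\ge b\min\{h(x),h(x')\},\qquad\min\{\rho_A(x)p(x'),\rho_A(x')p(x)\}\ge p(x)p(x').
$$
So the Dirichlet form of $P_A$ at $\varphi$ is at least
$$
\frac{b\,\mathcal E_h(\varphi)+\operatorname{Var}_m\varphi}{4(1+b)}.
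$$
Proposition 4, applied to $\varphi-\int\varphi\,\mathrm dm$, gives
$$
(1+b)\operatorname{Var}_{\pi_A}\varphi\le\Big(1+\frac{4b}{\omega_0}\Big)\operatorname{Var}_m\varphi+\frac{64e^2n^2}{\omega_0}\,b\,\mathcal E_h(\varphi).
$$
For $b\le3$, the spectral gap is therefore at least $\Gamma=\omega_0/(256e^2n^2)$. Also $m\le(1+b)\pi_A$, so the $\chi^2$ divergence of $m$ from $\pi_A$ is at most $3$. A run of $T$ steps from $m$ thus ends within total variation $e^{-\Gamma T}$ of $\pi_A$.

*Sampling.* Since $|A_E+E(x_0)|\le D$, the weights $b_j=e^{A_E-A_j}$ satisfy $b_0\le1$, $b_{j+1}=2b_j$ and $b_J\ge2$. Some stage $j^\star$ therefore has $b_{j^\star}\in[1/2,1]$.

Suppose first that all runs up to stage $j^\star$ ended with exact draws from their stationary laws. A run at stage $j$ would then be accepted with probability $b_j/(1+b_j)$, and an accepted point would have law $\nu_E$. With $\ell=\lceil3\log(2/\varepsilon)\rceil$, the algorithm would pass stage $j^\star$ without stopping with probability at most $(2/3)^\ell\le\varepsilon/2$.

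Take $T=\lceil\Gamma^{-1}\log(2\ell(J+1)/\varepsilon)\rceil$. Replacing exact draws by actual runs then adds an error of at most $\varepsilon/2$. The number of evaluations is at most $1+\ell(J+1)(T+1)$, which has the stated order when $\omega_0=\omega/2$.

*Log-partition function.* At each stage make $\lceil C\log(2D)\rceil$ runs of length $\lceil C/\Gamma\rceil$, and record the frequency of acceptance. Return $A_j$ for the first stage with frequency at least $1/2$. By Hoeffding's inequality, with probability at least $3/4$ all frequencies at stages with $b_j\le3$ are within $0.05$ of $b_j/(1+b_j)$. On this event, the procedure does not stop while $b_j\le0.8$, and it stops no later than the first stage with $b_j\ge1.25$. The returned stage has $0.8<b_j<2.5$, so $|A_j-A_E|<1$. $\square$

### B.4 Truncation

**Proof of Corollary 5.** We use the following standard facts about $\eta$ (Ledoux, 2001). Every $L$-Lipschitz $f$ satisfies $\int e^{s(f-\int f\mathrm d\eta)}\mathrm d\eta\le e^{s^2L^2/2}$ for all $s$, and $\int|z-\bar z|^2\mathrm d\eta\le q$, where $\bar z$ is the mean. By Jensen's inequality, the density $h$ of any GEBM then satisfies $\int h^2\mathrm d\eta\le e^{2L^2}$. By Cauchy–Schwarz, for $a\ge0$,
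$$
\nu_h\big(|z-\bar z|>\sqrt q+a\big)\le e^{L^2-a^2/4}. \tag{6}
$$
Cauchy–Schwarz also gives $1\le\int\min(1,h)\,\mathrm d\eta\cdot\int h\max(1,h)\,\mathrm d\eta$. Hence $\omega\ge e^{-2L^2}/2$.

Let $\eta'$ be $\eta$ conditioned on the ball of radius $\sqrt q+a$ around $\bar z$, where $a=2\sqrt{3L^2+\log(4/\varepsilon)}$. For every energy, the GEBMs on $\eta$ and on $\eta'$ are within total variation $\tau=\varepsilon e^{-2L^2}/4$ of each other. It follows that the overlap of $\eta'$ lies in $[\omega/2,3\omega/2]$, and that
$$
N_{\varepsilon+\tau}(\eta')\le N_\varepsilon(\eta)\le N_{\varepsilon/2}(\eta').
$$
Now apply Theorems 1 and 2 to $\eta'$, for which $D\le2L(\sqrt q+a)$, and note that $\varepsilon+\tau\le5/8$. $\square$

## C General Bases

**Proof of Proposition 6.** Let $n=2^q$, and let $v_1,\dots,v_n$ be the points of $\{\pm\log n\}^q$. Give mass $1/2$ to the origin and mass $1/(2n)$ to each $v_i$.

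The energies $E_i(x)=-(\log n-\|x-v_i\|_\infty)_+$ are nonzero on disjoint sets, and $\nu_{E_i}(\{v_i\})\ge1/3$. Compare with a run on the zero energy, as in Appendix A. For some $i$, a sampler with budget $N$ outputs $v_i$ on $E_i$ with probability at most $(N+1)/n$. Hence $N_{1/6}+1\ge n/6$.

For the overlap, take $m=\mu$. Every GEBM $\nu$ satisfies $\nu(\{v_i\})\le\nu(\{0\})$. If $\nu(\{0\})\ge1/(2\sqrt n)$, the origin alone gives the required overlap. Otherwise $\min\{m(\{v_i\}),\nu(\{v_i\})\}\ge\nu(\{v_i\})/\sqrt n$ for all $i$, and these points carry at least half the mass of $\nu$. $\square$

**Proof of Theorem 7.** Write $\omega_a=\omega(\mu,(1+2a)d)$, which is positive by compactness. Set $\delta=\varepsilon/4$, $t=5/(\delta\omega_a)$ and $M=t^{1+1/a}$. For a prior $\Pi$ on $\mathcal H$, let $\bar h=\mathbb E_\Pi h\in\mathcal H$. We claim that
$$
\mathbb E_\Pi\int(h-M\bar h)_+\,\mathrm d\mu\le\delta. \tag{7}
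$$

Suppose not. Then the set $\mathcal G=\{h:\nu_h(h>M\bar h)\ge\delta/2\}$ has $\Pi(\mathcal G)\ge\delta/2$. For $h\in\mathcal G$, let $h'=h\,(h/\bar h)^a/Z_h$, where the normalizing constant satisfies $Z_h\ge\delta M^a/2$. The function $\log h'$ is $(1+2a)$-Lipschitz. For every density $p$,
$$
\int\min(p,h')\,\mathrm d\mu\le\int_{\{h>t\bar h\}}p\,\mathrm d\mu+\frac2\delta\Big(\frac tM\Big)^a .
$$
Here $(t/M)^a=1/t$. By Markov's inequality, $\Pi(h(x)>t\bar h(x)\mid\mathcal G)\le2/(\delta t)$ for every $x$. Averaging over $\Pi(\cdot\mid\mathcal G)$ therefore gives $\omega_a\le4/(\delta t)=0.8\,\omega_a$. This contradiction proves (7).

The function $(p,\Pi)\mapsto\mathbb E_\Pi\int(h-Mp)_+\mathrm d\mu$ is convex and continuous in $p\in\mathcal H$, and affine and continuous in $\Pi$. By the minimax theorem and (7), some $p\in\mathcal H$ satisfies $\int(h-Mp)_+\mathrm d\mu\le\delta$ for all $h\in\mathcal H$.

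Draw $N$ independent points from $p\mu$, and select one with probability proportional to $e^{-E}/p$. Let $h$ be the density of $\nu_E$ and $w=h/p$. By Jensen's inequality, the output has density at least $hN/(w+N-1)$ with respect to $\mu$. Its error is thus at most
$$
\int\min(1,w/N)\,\mathrm d\nu_h\le\nu_h(w>2M)+\frac{2M}N\le2\delta+\frac{2M}N,
$$
which is at most $\varepsilon$ when $N\ge4M/\varepsilon$. $\square$

## D The Overlap of the Gaussian

### D.1 Notation

Let $k=q-1$. For $s\in\mathbb R$ define
$$
W(s)=\max_{r>0}\Big(sr-\frac{r^2}2+k\log r\Big),\qquad w(s)=W(s)-W(0).
$$
The maximizer is $r(s)=(s+\sqrt{s^2+4k})/2$. It satisfies $s\,r(s)=r(s)^2-k$, and $w'=r$. Hence
$$
w(s)=\frac{r(s)^2-k}2+\frac k2\log\frac{r(s)^2}k,\qquad w(s)+w(-s)=\frac{s^2}2. \tag{8}
$$
With $y$ as in (2), let $r_\star=\sqrt{ky}$ and $s_\star=r_\star-k/r_\star$. Then $r(s_\star)=r_\star$, $w(s_\star)=L^2/4$, and
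$$
L^2-2s_\star^2=2k\,(\log y+1-1/y)>0. \tag{9}
$$
So $s_\star=L\sin\beta$ for some $\beta\in(0,\pi/4)$. Put $\theta_\star=\pi/2-2\beta$. By (9), $\sin\theta_\star=\cos2\beta=N_\star^{-1/k}$.

On the upper half-plane let $U(x)=|x|^2/2-k\log x_2$. This function is convex, with Legendre transform $U^*(u)=u_1^2/2+W(u_2)$. Let
$$
e_\star=(\cos\theta_\star,\sin\theta_\star),\qquad e_\perp=(\sin\theta_\star,-\cos\theta_\star).
$$
Then $U(re_\star)=r^2/2-k\log r+\log N_\star$.

Finally, let $\sigma$ be the uniform probability on the unit sphere, and let $\sigma(\theta)$ be the measure of a cap of angular radius $\theta$. For $\theta\le\pi/2$,
$$
\frac{\sin^k\theta}{\pi k}\le\sigma(\theta)\le\sin^k\theta. \tag{10}
$$
Indeed, $\sigma(\theta)=\int_0^\theta\sin^{k-1}\big/\int_0^\pi\sin^{k-1}$, which gives the first bound, and the ratio $\sigma(\theta)/\sin^k\theta$ increases to $1/2$.

### D.2 Upper bound on the overlap

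For a unit vector $v$, let $x(z)=(\langle z,v\rangle,|z-\langle z,v\rangle v|)$. Under $\gamma_q$, this point has density proportional to $e^{-U(x)}/x_2$. Let $u=L(\cos\beta,-\sin\beta)$, and let $\nu_v$ be the GEBM with the $L$-Lipschitz energy $-u\cdot x(z)$. Let $\mathcal C_v=\{z:x(z)\cdot e_\perp>0\}$ be the open cone of half-angle $\theta_\star$ around $v$.

For $u'\in\mathbb R^2$, the substitution $x_2=r(u'_2)e^\tau$ gives
$$
\int e^{u'\cdot x-U(x)}\frac{\mathrm dx}{x_2}=\sqrt{2\pi}\,e^{U^*(u')}I(u_2'),\qquad I(s)=\int_{\mathbb R}e^{-r(s)^2(e^\tau-1)^2/2-k(e^\tau-1-\tau)}\,\mathrm d\tau .
$$
For all $s$, we have $I(s)\le\int e^{-(e^\tau-1-\tau)}\mathrm d\tau=e$. For $s\le0$ we have $r(s)^2\le k$, and restricting to $\tau\in[-k^{-1/2},0]$ gives $I(s)\ge1/(e\sqrt k)$.

Now take $u'=\nabla U(r_\star e_\star)$. Then
$$
u\cdot e_\star=u'\cdot e_\star=s_\star,\qquad u\cdot e_\perp=L\cos\beta,\qquad u'\cdot e_\perp=\frac{k\tan2\beta}{r_\star}.
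$$
The inequality $u\cdot e_\perp\ge u'\cdot e_\perp$ is equivalent to $L^2\cos2\beta\ge2ks_\star/r_\star=2k(1-1/y)$, which holds by (9). Therefore $u\cdot x\le u'\cdot x$ outside the cone. Moreover, using (8),
$$
U^*(u')=W(s_\star)-\log N_\star,\qquad U^*(u)=W(0)+\frac{L^2}2-w(s_\star)=W(s_\star).
$$
These facts give $\nu_v(\mathcal C_v^c)\le e^2\sqrt k/N_\star$.

For any reference $m$, the average of $m(\mathcal C_v)$ over $v\sim\sigma$ is at most $\sigma(\theta_\star)\le1/N_\star$. So for some $v$,
$$
1-\mathrm{TV}(m,\nu_v)\le m(\mathcal C_v)+\nu_v(\mathcal C_v^c)\le\frac{9\sqrt q}{N_\star}.
$$

### D.3 A planar inequality

**Lemma 10.** *Let $x_0=R(\cos\theta_0,\sin\theta_0)$ with $R>0$ and $0<\theta_0<\theta_\star$. There is an $r\in(0,r(L)]$ such that*
$$
U(re_\star)+L|re_\star-x_0|\le U(x_0)+\log N_\star .
$$

**Proof.** As a function of $r$, the left side tends to infinity at $0$ and increases for $r>r(L)$. Its minimum is therefore attained in $(0,r(L)]$. Write $L|re_\star-x_0|=\max_{|u|\le L}u\cdot(x_0-re_\star)$. By the minimax theorem, the minimum equals
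$$
\log N_\star+\max_{|u|\le L}\big(u\cdot x_0-W(u\cdot e_\star)\big).
$$
It suffices to show that
$$
u\cdot x_0-U(x_0)\le W(u\cdot e_\star)\qquad\text{for }|u|\le L. \tag{11}
$$
Since $x_0\cdot e_\perp>0$, increasing $u\cdot e_\perp$ raises the left side and leaves the right side unchanged. We may thus assume that $u=L(\cos\psi,-\sin\psi)$ with $\psi\in[-\theta_\star,\pi-\theta_\star]$. Then $u\cdot e_\star=L\sin(2\beta-\psi)$.

Suppose that $\psi>\pi/2$. The concave function $x\mapsto u\cdot x-U(x)$ is maximized at a point with negative first coordinate. The segment from $x_0$ to that point crosses the ray through $e_\star$. By concavity, the value at $x_0$ is at most the value at the crossing, which is at most $W(u\cdot e_\star)-\log N_\star$. This proves (11) in this case.

Suppose now that $\psi\in[2\beta-\pi/2,\pi/2]$. By (8), the left side of (11) is at most $U^*(u)=W(0)+L^2/2-w(L\sin\psi)$. It remains to prove that
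$$
\Omega(\psi):=w(L\sin\psi_1)+w(L\sin\psi_2)\ge L^2/2,\qquad\psi_1=\psi,\quad\psi_2=2\beta-\psi .
$$
At an endpoint of the interval, one of the two angles equals $\pi/2$. Since $w$ is increasing, $\Omega\ge w(L)+w(-L)=L^2/2$ there.

At a critical point, put $r_i=r(L\sin\psi_i)$. Then $r_1L\cos\psi_1=r_2L\cos\psi_2=:\zeta$, and $\zeta^2=L^2r_i^2-(r_i^2-k)^2$ for $i=1,2$. If $r_1=r_2$, then $\psi=\beta$ and $\Omega=2w(s_\star)=L^2/2$. Otherwise $r_1^2$ and $r_2^2$ are the two roots of $X^2-(2k+L^2)X+k^2+\zeta^2$, and (8) gives
$$
\Omega=\frac{L^2}2+\frac k2\log\Big(1+\frac{\zeta^2}{k^2}\Big)\ge\frac{L^2}2.\qquad\square
$$

### D.4 Lower bound on the overlap

Set $R_0=\sqrt q+2L+2$, $R_1=R_0+1$ and $P=2R_0(1+2LR_0)$. Note that $r(L)\le R_0$. Let $m$ be the law of $rv$, where $v\sim\sigma$ and $r$ is independent and uniform on $[0,R_1]$. With respect to $\mathrm dr\,\sigma(\mathrm dv)$, a GEBM has density $\varrho(r)h(rv)$, where $\varrho(r)\propto r^ke^{-r^2/2}$ is the radial density of $\gamma_q$.

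*A heavy level set.* By (6), the ball of radius $R_0$ has GEBM mass at least $1/2$. So some $R\in(0,R_0]$ satisfies $\varrho(R)\int h(Rv)\,\sigma(\mathrm dv)\ge1/(2R_0)$. On the sphere of radius $R$, the function $\log h$ varies by at most $2LR_0$. By the layer-cake formula, there is a level $t$ such that the closed set $F=\{v:h(Rv)\ge t\}$ satisfies
$$
\varrho(R)\,t\,\sigma(F)\ge1/P. \tag{12}
$$

*Spreading it out.* We claim that there are $r\in(0,R_0]$ and a set $F'$ of directions with
$$
\sigma(F')\ge\sigma(\theta_\star),\qquad\varrho(r)h(rv)\ge1/P\quad\text{for all }v\in F'. \tag{13}
$$
Define $\theta_0$ by $\sigma(\theta_0)=\sigma(F)$. If $\theta_0\ge\theta_\star$, take $r=R$ and $F'=F$.

Otherwise, take $x_0$ and $r$ as in Lemma 10, and let $F'$ be the closed geodesic neighborhood of $F$ of radius $\theta_\star-\theta_0$. Lévy's isoperimetric inequality states that, among sets of given measure, caps have the smallest neighborhoods (Ledoux, 2001). Hence $\sigma(F')\ge\sigma(\theta_\star)$. For $v\in F'$, the point $rv$ is within distance $|re_\star-x_0|$ of the set $RF$. Lemma 10, (10) and (12) give
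$$
\varrho(r)h(rv)\ge\varrho(r)\,t\,e^{-L|re_\star-x_0|}\ge\varrho(R)\,t\sin^k\theta_0\ge\varrho(R)\,t\,\sigma(F)\ge1/P,
$$
which proves (13).

*Conclusion.* Replacing $r$ by any $r'\in[r,r+1/R_1]$ decreases each of $\varrho$ and $h$ by a factor of at most $e$. The reference has density $1/R_1\ge1/P$ on this range. Therefore
$$
1-\mathrm{TV}(m,\nu_h)\ge\frac{\sigma(\theta_\star)}{e^2PR_1}\ge\frac{1}{e^2\pi k\,PR_1N_\star}\ge\frac{c}{qL(\sqrt q+L)^3N_\star}.
$$
Together with Appendix D.2 and Corollary 5, this proves Theorem 8. $\square$
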